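\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Pg}{\Phi_{\mathcal G}}
\newcommand{\nug}{\nu_{\mathcal G}}
\newcommand{\bc}{C_{\mathcal B}}
\newcommand{\Hn}{\mathcal H_{n,h}}
\newcommand{\rate}{\mathfrak r(N,\vartheta)}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\K}{\mathcal K}

\title{How Many Tasks, How Long a Context?\\
Minimax Rates for In-Context Learning with Linear Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
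A linear transformer can be viewed as a map from a context distribution and a query to a response, trained on $N$ tasks with $\vartheta$ tokens each. For targets of bounded variation norm over a Gaussian latent feature space, Liu and Zhou proved a generalization rate $N^{-a}(\log N)^3$ with $a<1/2$. Their theorem uses $\vartheta=N^3$, a likelihood ratio condition and a spectral decay condition. We remove both conditions and show that, when the contexts have bounded second moments, the minimax squared error is of the exact order
\[
\frac1{\sqrt N}+\frac1{\vartheta\log(e+N/\vartheta^2)}+\frac1{\vartheta^2}
\]
for all $N$ and $\vartheta$. A linear transformer trained with a debiased loss attains this rate without knowledge of the latent kernel, and the constant is polynomial in the token dimension. Under a fourth moment bound, ordinary empirical risk minimization attains $N^{-1/2}+\vartheta^{-1}$. Thus a context length of order $\sqrt N$ is necessary and sufficient for the optimal rate $N^{-1/2}$. The exponent $1/2$ cannot be improved even under all the earlier assumptions.
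\end{abstract}

\section{Introduction}

Pretrained transformers \cite{vaswani} can adapt to a new task from a prompt alone \cite{brown}. Linear attention \cite{kath} makes this affordable for long prompts, because it summarizes the prompt in a memory whose size does not grow with the number of tokens. Two resources govern the pretraining of such a model: the number $N$ of tasks and the length $\vartheta$ of each context. A statistical theory should say how much of each is needed.

Liu and Zhou \cite{LZ} studied this question within the two-staged sampling model of domain generalization \cite{blanchard}. Their target is a variation normed function of a Gaussian kernel embedding of the context and the query. For empirical risk minimization (ERM) over linear transformers, their main generalization theorem gives the squared error
\begin{equation}\label{eq:old}
O\Big(N^{-\frac{\xi}{2\xi+\gamma/(\gamma-1)}}(\log N)^3\Big)\qquad\text{with }\vartheta=N^3 .
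\end{equation}
It assumes bounded fourth moments, likelihood ratios in $L^\gamma$ with respect to a Gaussian measure, and polynomial decay of the kernel's shape parameters with an exponent larger than $\xi$. The exponent of $1/N$ in \eqref{eq:old} is always below $1/2$, and it tends to zero as $\gamma\to1$ or $\xi\to0$. To our knowledge, \eqref{eq:old} is the best bound for this model, and no lower bound has been given.

In this work we show that the minimax rate is
\begin{equation}\label{eq:rate}
\rate=\frac1{\sqrt N}+\frac1{\vartheta\log(e+N/\vartheta^2)}+\frac1{\vartheta^2}.
\end{equation}
Our contributions are the following.
\begin{itemize}
\item We approximate every target with squared error $O(d/n)$, using $n$ attention heads and feature networks of constant width per coordinate. The contexts need not have densities, and the shape parameters are arbitrary (Theorem \ref{thm:app}).
\item We prove that ERM attains $O(N^{-1/2}+\vartheta^{-1})$. Compared with \eqref{eq:old}, the exponent rises to $1/2$, the logarithm and two assumptions disappear, and the context length falls from $N^3$ to $\sqrt N$ (Theorem \ref{thm:erm}).
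\item We design a training loss that corrects the bias caused by finite contexts. The same transformers then attain \eqref{eq:rate} under a second moment condition (Theorem \ref{thm:db}).
\item We prove a matching lower bound for all estimators. For each fixed kernel, and under all the assumptions of \cite{LZ}, it holds up to a factor $N^{\epsilon}$ for every $\epsilon>0$ (Theorem \ref{thm:low}).
\end{itemize}

Section \ref{sec:setup} sets up the model. Section \ref{sec:main} states the results and outlines their proofs. Section \ref{sec:disc} compares them with earlier work and credits the ideas we borrow. Complete proofs are in Appendices \ref{app:proof} and \ref{app:act}.

\section{Linear Transformers and the In-Context Learning Model}\label{sec:setup}

The sampling model and the target class are those of \cite{LZ}. We write $\sigma(u)=\max\{u,0\}$, applied entrywise to vectors, and $x^{(l)}$ for the $l$th entry of $x$. The letters $C,c$ denote positive absolute constants that may change from line to line.

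\subsection{Linear Transformers}

Let $\tanh a_0=1/2$. For $h>0$ define a tanh network with two hidden layers by
\[
q_h(t)=\frac4{3h^2}\big(1-\tanh(a_0+ht)-\tanh(a_0-ht)\big),\qquad
G_h(t)=\frac{1+\tanh\big(\log h-q_h(t)/2\big)}{2h^2}.
\]
Lemma \ref{lem:tanh} shows that $0<G_h<1$ and $|G_h(t)-e^{-t^2}|\le2h^2$ on all of $\R$. For $\bl\in(0,\infty)^d$ and $z\in\R^d$ put
\[
\phi_{\bl,z}(x)=\prod_{l=1}^dG_h\big(\lambda_l(x^{(l)}-z^{(l)})\big),\qquad
k_{\bl}(x,z)=\exp\Big(-\sum_{l=1}^d\lambda_l^2(x^{(l)}-z^{(l)})^2\Big).
\]

\begin{definition}\label{def:H}
Given $C_F>0$, the hypothesis space $\Hn$ consists of the maps
\begin{equation}\label{eq:T}
\T(\rho,x)=\sum_{j=1}^n\alpha_j\,\sigma\Big(\sum_{q=1}^n\phi_{\bl,z_q}(x)\int\phi_{\bl,z_q'}(y)A_q^{(j)}y\,d\rho(y)+b_j\Big).
\end{equation}
The trainable parameters are $\bl\in(0,\infty)^d$, $z_q,z_q',b_j\in\R^d$, $A_q^{(j)}\in\R^{d\times d}$ and $\alpha\in\R^n$. We require $\|\alpha\|_1\le2C_F$ and $\|b_j\|_\infty\le1$. With $a_q^{jl}$ the $l$th row of $A_q^{(j)}$, we also require for all $j,l$ that
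\begin{equation}\label{eq:gram}
\sum_q\|a_q^{jl}\|_2^2\le1,\qquad
\sum_{p,q}\langle a_p^{jl},a_q^{jl}\rangle\,k_{\bl}(z_p,z_q)\,k_{\bl}(z_p',z_q')\le4 .
\end{equation}
\end{definition}

\begin{remark}
The map \eqref{eq:T} has the architecture of \cite[Definition 1]{LZ} with $m=2n$ features, width parameter $\tilde m=1$, block diagonal feature networks and $n$ nonzero heads. We omit the truncation of the memory, which is inactive on contexts satisfying Assumption \ref{as:mom} below. Our hypothesis space differs from theirs in two further ways. The feature weights are tied through $(\bl,z)$ instead of being bounded, and the second constraint in \eqref{eq:gram} is new.
\end{remark}

\subsection{Two-Staged Sampling}

A task is a probability measure $\rho_{XY}$ on $\R^d\times\{y\in\R^d:\|y\|_2\le M\}$. Its first marginal $\rho_X$ is its context. Tasks $\rho_{XY}^{(1)},\dots,\rho_{XY}^{(N)}$ are drawn independently from a meta distribution $\mathcal P_{\mathcal G}$. From task $i$ we observe independent pairs $(X_{ij},Y_{ij})_{j=1}^\vartheta$, and $\hat\rho^{(i)}$ is the empirical measure of $X_{i1},\dots,X_{i\vartheta}$. The population and empirical risks are
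\[
\mathcal E(\Phi)=\E\|\Phi(\rho_X,X)-Y\|_2^2,\qquad
\mathcal E_{\mathbb S}(\Phi)=\frac1{N\vartheta}\sum_{i,j}\|\Phi(\hat\rho^{(i)},X_{ij})-Y_{ij}\|_2^2,
\]
where $\rho_{XY}\sim\mathcal P_{\mathcal G}$ and $(X,Y)\sim\rho_{XY}$. Let $\nug$ be the law of $(\rho_X,X)$ and let $\Pg(\rho_X,X)=\E[Y\mid\rho_X,X]$. Then $\mathcal E(\Phi)-\mathcal E(\Pg)=\|\Phi-\Pg\|_{L^2(\nug)}^2$.

\subsection{Latent Feature Space and Variation Norm}

Let $\mathcal H_{k_{\bl}}$ be the reproducing kernel Hilbert space (RKHS) of $k_{\bl}$, and let $\mathcal H_{\mathcal F}=(\mathcal H_{k_{\bl}}\otimes\R^d)\otimes\mathcal H_{k_{\bl}}$. Contexts and queries are embedded by
\[
K_{\bl}(\rho)=\int k_{\bl}(\cdot,y)\,y\,d\rho(y),\qquad
\mathrm I_{\bl}(\rho,x)=K_{\bl}(\rho)\otimes k_{\bl}(x,\cdot)\in\mathcal H_{\mathcal F}.
\]

\begin{definition}[\cite{korolev,LZ}]
For $F:\mathcal H_{\mathcal F}\oplus\R\to\R^d$, the variation norm $\|F\|_{\mathcal F_1}$ is the infimum of the total variation $\|\mu\|$ over all representations $F(\cdot)=\int\sigma(W\,\cdot)\,d\mu(W)$. Here $\mu$ is a signed Radon measure on the linear maps $W:\mathcal H_{\mathcal F}\oplus\R\to\R^d$ with $\|W\|_{\rm op}\le1$, equipped with the weak topology.
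\end{definition}

\section{Main Results}\label{sec:main}

Fix $M,C_F>0$ and $\bc\ge1$, and put $\K=(M+C_F\sqrt{\bc})^2$.

\begin{assumption}\label{as:mom}
Almost every context satisfies $\int\|x\|_2^2\,d\rho_X\le\bc$.
\end{assumption}

\begin{assumption}\label{as:target}
$\Pg=F(\mathrm I_{\bl}(\cdot),1)$ for some $\bl\in(0,\infty)^d$ and some $F$ with $\|F\|_{\mathcal F_1}\le C_F$.
\end{assumption}

Both assumptions hold under the hypotheses of \eqref{eq:old}. Our estimators do not use the value of $\bl$ in Assumption \ref{as:target}, and our upper bounds do not depend on it.

\subsection{Approximation without Spectral Decay}

\begin{theorem}\label{thm:app}
Under Assumptions \ref{as:mom} and \ref{as:target}, if $h^2\le1/(4dn)$, there is $\T_*\in\Hn$ with
\[
\|\T_*-\Pg\|_{L^2(\nug)}\le7C_F\sqrt{\bc\,d/n}.
\]
\end{theorem}

\subsection{Generalization Analysis}

From now on we take any $n,h$ with
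\begin{equation}\label{eq:nh}
n\ge\sqrt N,\qquad h^2\le\big(4dn\sqrt{N\vartheta}\big)^{-1}.
\end{equation}
No upper bound on $n$ is needed. A \emph{minimizer} of an empirical criterion means a measurable choice in $\Hn$ whose value is within $\K/\sqrt N$ of the infimum. Our criteria are bounded below and continuous in the parameters, so such a choice can be made from a countable dense set of parameters.

\begin{theorem}\label{thm:erm}
Suppose that Assumption \ref{as:target} holds and that $\int\|x\|_2^4\,d\rho_X\le\bc^2$ almost surely. For all $N,\vartheta\ge1$, every minimizer $\T_{\mathbb S}$ of $\mathcal E_{\mathbb S}$ satisfies
\[
\E\|\T_{\mathbb S}-\Pg\|_{L^2(\nug)}^2\le C\K\Big(\frac{d^{3/2}}{\sqrt N}+\frac d\vartheta\Big).
\]
\end{theorem}

The term $1/\vartheta$ comes from applying $\sigma$ to a noisy memory. We reduce it by changing the training loss. Put $R=4\sqrt{\bc}$ and write \eqref{eq:T} as
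\begin{equation}\label{eq:g}
\begin{aligned}
\T^{(l)}(\rho,x)&=R\sum_j\alpha_j\,\sigma\Big(\int g_{jl}(x,y)\,d\rho(y)\Big),\\
g_{jl}(x,y)&=\frac1R\Big(\sum_q\phi_{\bl,z_q}(x)\phi_{\bl,z_q'}(y)\langle a_q^{jl},y\rangle+b_j^{(l)}\Big).
\end{aligned}
\end{equation}
For $\vartheta\ge5$ define $s\ge2$ and $D>0$ by
\begin{equation}\label{eq:D}
s=\Big\lfloor\frac{\vartheta-1}2\Big\rfloor,\qquad
D^2=\min\Big\{\frac{(s-1)^2}{16},\ \frac{s-1}{64}\log\Big(e+\frac N{\vartheta^2}\Big)\Big\}.
\end{equation}
For $z\in\R^s$ let $U_k(z)=\binom sk^{-1}\sum_{|I|=k}\prod_{i\in I}z_i$. The \emph{debiased ReLU} is
\begin{equation}\label{eq:sighat}
\hat\sigma(z)=\frac{U_1(z)}2+\frac1\pi\sum_{k=1}^{\lfloor s/2\rfloor}\frac{(-1)^{k-1}D^{2k-1}}{(2k-1)\,(2k)!}\,U_{2k}(z).
\end{equation}
For a block of tokens $\mathbf y=(y_1,\dots,y_s)$, let $\T[\mathbf y;x]\in\R^d$ have entries $R\sum_j\alpha_j\hat\sigma\big((g_{jl}(x,y_k))_{k\le s}\big)$. Let $\mathbf X_{ij}'=(X_{i,j+k})_{k=1}^s$ and $\mathbf X_{ij}''=(X_{i,j+s+k})_{k=1}^s$, with the second index taken modulo $\vartheta$. The \emph{debiased risk} is
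\[
\mathcal E_{\mathbb S}^{\rm db}(\T)=\frac1{N\vartheta}\sum_{i,j}\big\langle\T[\mathbf X_{ij}';X_{ij}]-Y_{ij},\ \T[\mathbf X_{ij}'';X_{ij}]-Y_{ij}\big\rangle .
\]
It is a function of the parameters and is used only in training. The resulting predictor is the ordinary transformer \eqref{eq:T}.

\begin{theorem}\label{thm:db}
Under Assumptions \ref{as:mom} and \ref{as:target}, for all $N\ge1$ and $\vartheta\ge5$, every minimizer $\T_{\mathbb S}^{\rm db}$ of $\mathcal E_{\mathbb S}^{\rm db}$ satisfies
\[
\E\|\T_{\mathbb S}^{\rm db}-\Pg\|_{L^2(\nug)}^2\le C\K\,d^{3/2}\,\rate .
\]
\end{theorem}

\begin{remark}
Projecting the output onto the ball of radius $M$, as in \cite{LZ}, can only reduce these errors. As there, the error is measured at the true test context. By \eqref{eq:stab} below, using a test prompt of length $\vartheta'$ adds $C\K d/\vartheta'$ to both bounds. Debiasing therefore matters when test prompts are longer than training prompts.
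\end{remark}

\subsection{Minimax Optimality}

Let $\mathfrak P_{\bl}$ be the set of meta distributions that satisfy Assumptions \ref{as:mom} and \ref{as:target} with a given $\bl$, and let $\mathfrak P=\bigcup_{\bl}\mathfrak P_{\bl}$. Let $\mathfrak P_{\bl}^\circ\subset\mathfrak P_{\bl}$ consist of those whose contexts are supported in the unit ball, with density at most twice the uniform density. Such contexts satisfy the fourth moment condition of \cite{LZ}. Their likelihood ratios with respect to any fixed nondegenerate Gaussian are uniformly bounded. For a class $\mathfrak Q$ put
\[
\mathfrak M(\mathfrak Q)=\inf_{\hat\Phi}\sup_{\mathcal P_{\mathcal G}\in\mathfrak Q}\E\|\hat\Phi-\Pg\|_{L^2(\nug)}^2,
\]
where the infimum is over all estimators based on the $N\vartheta$ observations.

\begin{theorem}\label{thm:low}
Let $d,N,\vartheta\ge1$.
\begin{enumerate}
\item[(i)] If $\lambda_1\ge28\sqrt N$, then $\mathfrak M(\mathfrak P_{\bl})\ge c\min\{M,C_F\}^2\,\rate$. Contexts supported in the unit ball suffice.
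\item[(ii)] For every $\bl\in(0,\infty)^d$ and $\epsilon>0$ there is $c_*>0$, depending only on $d,\bl,\epsilon,M,C_F$, such that
\[
\mathfrak M(\mathfrak P_{\bl}^\circ)\ge c_*\Big(N^{-1/2-\epsilon}+\frac1{\vartheta\log(e+N)}+\frac1{\vartheta^2}\Big).
\]
\end{enumerate}
\end{theorem}

For $\vartheta\le4$ the zero estimator has error at most $M^2\le16M^2\rate$. Theorems \ref{thm:db} and \ref{thm:low}(i) therefore give our main conclusion.

\begin{corollary}
For all $d,N,\vartheta\ge1$,
\[
c\min\{M,C_F\}^2\,\rate\le\mathfrak M(\mathfrak P)\le C\K\,d^{3/2}\,\rate .
\]
\end{corollary}

\begin{remark}
With $x=N/\vartheta^2$, the middle term of \eqref{eq:rate} equals $N^{-1/2}\sqrt x/\log(e+x)$. Hence the rate $N^{-1/2}$ is attainable over $\mathfrak P$ exactly when $\vartheta\gtrsim\sqrt N$. Since $(N\vartheta)^{-1/3}=N^{-1/2}x^{1/6}$, the best error for a given number $N\vartheta$ of tokens has order $(N\vartheta)^{-1/3}$, reached at $\vartheta\asymp\sqrt N$. The corresponding exponent in \eqref{eq:old} is below $1/8$.
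\end{remark}

\subsection{Proof Sketch}

For Theorem \ref{thm:app} we sample $n$ neurons from the representing measure. We then choose the heads greedily, for all neurons at once. Each head removes from the squared RKHS norm of the residual its squared value at the chosen point. After $n$ steps the residual is small everywhere, so no change of measure is needed.

Theorems \ref{thm:erm} and \ref{thm:db} follow from one oracle inequality, in which a whole task is a single observation. By \eqref{eq:gram}, every $g_{jl}$ is close to an element of a Gaussian RKHS ball. The union of these balls over $\bl$ has Rademacher complexity $O(\sqrt{d/N})$, whatever the number of heads.

The debiased ReLU has bias at most $1/D$. A contour integral shows that it multiplies the sampling error by at most $Ce^{CD^2/\vartheta}$, under second moments only. The total error is thus of order
\[
D^{-2}+e^{CD^2/\vartheta}N^{-1/2}\qquad(D\le c\vartheta),
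\]
and \eqref{eq:D} balances the two terms.

For the lower bound, with $D$ now an integer, we place the contexts on $D^2$ circles. Each circle carries a wave of frequency about $D$ and height about $1/D$, with an unknown sign. The same neurons produce all these waves, so the variation norm stays bounded. The information about one sign is at most $CND^{-4}e^{-D^2/\vartheta}$, and it is zero when $D>\vartheta$. The three ways of making it small give the three terms of \eqref{eq:rate}.

\section{Related Works and Discussions}\label{sec:disc}

\subsection{In-Context Learning and Two-Staged Sampling}

The closest work is \cite{LZ}, which builds on \cite{blanchard,LZ25}. Blanchard et al.\ \cite{blanchard} give norm based bounds over a ball of a fixed RKHS. For kernel ridge regression on distributions, Szab\'o et al.\ \cite{szabo} and Bachoc et al.\ \cite{bachoc} find second-stage sample sizes that suffice for the one-stage rate. Kawata and Suzuki \cite{kawata} obtain subpolynomial minimax rates for Lipschitz functionals of exactly observed measures. For prompts made of labeled examples, minimax results include \cite{ching} and the joint rates in the number and size of tasks of Wang and Wang \cite{wang}. Those works concern other target classes or observation models and do not give \eqref{eq:rate}.

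\subsection{Variation Spaces and Learned Kernels}

Sampling neurons is the argument of Maurey and Barron \cite{barron}. Bounds of order $N^{-1/2}$ that do not depend on the width are classical for known and exactly observed features \cite{bach}. In finite dimension the minimax exponent for the ReLU variation space tends to $1/2$ as the dimension grows \cite{parhi,yang}, and this is the idea behind the first term of Theorem \ref{thm:low}(ii). Our choice of heads is matching pursuit \cite{mallat}, in a vector valued form similar to \cite{wirtz}. The finite difference in $q_h$ is a standard device for tanh networks \cite{deryck}. Uniformity over Gaussian kernels follows Ying and Zhou \cite{yz} and the Rademacher chaos method of Ying and Campbell \cite{yc}.

\subsection{Bias Correction and Loss Design}

Estimating a nonsmooth functional through an unbiased estimate of a smooth approximant, with lower bounds from moment matching, goes back to Lepski, Nemirovski and Spokoiny \cite{lns} and Cai and Low \cite{cai}. Corrected criteria are also familiar in measurement error models \cite{stefanski}. Rates of order $1/\vartheta$ and $(\vartheta\log N)^{-1/2}$ occur in the estimation of a binomial mixing distribution \cite{vinayak}, and Lee and Kennedy \cite{lee} study the corresponding regimes for smooth mixing distributions.

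Two further steps are needed here. The correction must hold uniformly over an infinite dimensional network class, for unbounded tokens and without logarithmic loss (Lemmas \ref{lem:oracle} and \ref{lem:relu}). The lower bound must fit $D^2$ independent testing problems into one variation ball (Lemma \ref{lem:circle}).

\subsection{Conclusion}

Likelihood ratio bounds and spectral decay are not needed for linear transformers to learn variation normed targets in context, and \eqref{eq:rate} gives the joint cost of finitely many tasks and finite contexts. Several questions remain open. We do not analyze the optimization of either loss, and we do not claim that the power of $d$ is sharp. For one fixed kernel, a factor $N^{o(1)}$ is undetermined. Our lower bounds use tasks whose label law is not determined by the context, as the model allows, so faster rates may hold when this is excluded.

\appendix

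\section{Proof Details}\label{app:proof}

Let $\kappa_{\bl}((x,y),(x',y'))=k_{\bl}(x,x')k_{\bl}(y,y')$. Let $\mathcal V_{\bl}$ be the space of $\R^d$-valued functions on $\R^{2d}$ whose coordinates lie in the RKHS of $\kappa_{\bl}$, with the squared norms added. Reordering tensor factors identifies $\mathcal H_{\mathcal F}$ with $\mathcal V_{\bl}$, and
\begin{equation}\label{eq:rep}
\langle v,\mathrm I_{\bl}(\rho,x)\rangle=\int\langle v(x,y),y\rangle\,d\rho(y),\qquad\|v(x,y)\|_2\le\|v\|.
\end{equation}
For $\T\in\Hn$ put $\zeta_q=(z_q,z_q')$ and $v_{jl}=\sum_q\kappa_{\bl}(\zeta_q,\cdot)a_q^{jl}$. The second constraint in \eqref{eq:gram} says that $\|v_{jl}\|\le2$, and the first gives $\sum_q\|a_q^{jl}\|_2\le\sqrt n$. Applying Lemma \ref{lem:tanh} to products of $2d$ factors in $[0,1]$, we obtain
\begin{equation}\label{eq:eta}
\big|Rg_{jl}(x,y)-\langle v_{jl}(x,y),y\rangle-b_j^{(l)}\big|\le\eta\|y\|_2,\qquad\eta:=4d\sqrt n\,h^2 .
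\end{equation}

\subsection{Theorem \ref{thm:app}: Greedy Selection of Attention Heads}

Represent $F$ by a measure with $\|\mu\|\le2C_F$. We may assume $\mu\ne0$. Draw $W_1,\dots,W_n$ independently from $|\mu|/\|\mu\|$ and put $\alpha_j=\frac{\|\mu\|}n\frac{d\mu}{d|\mu|}(W_j)$. Then $\mathcal N=\sum_j\alpha_j\sigma(W_j(\mathrm I_{\bl}(\cdot),1))$ has mean $\Pg$. Since $\|(\mathrm I_{\bl},1)\|^2\le2\bc$ almost everywhere, a variance computation gives a realization with
\[
\|\mathcal N-\Pg\|_{L^2(\nug)}\le2C_F\sqrt{2\bc/n}.
\]
Write the $l$th row of $W_j$ as $(w_{jl},b_j^{(l)})\in\mathcal V_{\bl}\oplus\R$. Then $\|w_{jl}\|\le1$ and $|b_j^{(l)}|\le1$.

Start with the residuals $u_{jl}=w_{jl}$. At step $q$, if some point $\zeta_q$ has $\sum_{j,l}\|u_{jl}(\zeta_q)\|_2^2>d$, set
\[
a_q^{jl}=u_{jl}(\zeta_q),\qquad u_{jl}\leftarrow u_{jl}-\kappa_{\bl}(\zeta_q,\cdot)a_q^{jl}\qquad\text{for all }j,l .
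\]
Since $\kappa_{\bl}(\zeta_q,\zeta_q)=1$, this lowers $\|u_{jl}\|^2$ by exactly $\|a_q^{jl}\|_2^2$. Initially $\sum_{j,l}\|u_{jl}\|^2\le nd$, so the procedure stops in fewer than $n$ steps. Set the unused coefficients to zero. At the end,
\[
\sum_q\|a_q^{jl}\|_2^2\le1,\qquad\|v_{jl}\|=\|w_{jl}-u_{jl}\|\le2,\qquad\sup_\zeta\sum_{j,l}\|u_{jl}(\zeta)\|_2^2\le d .
\]
These parameters therefore define some $\T_*\in\Hn$. By \eqref{eq:rep} and the Cauchy--Schwarz inequality, replacing $w_{jl}$ by $v_{jl}$ changes $\mathcal N(\rho,x)$ by at most
\[
\frac{2C_F}n\int\sum_j\Big(\sum_l\|u_{jl}(x,y)\|_2^2\Big)^{1/2}\|y\|_2\,d\rho(y)\le2C_F\sqrt{\bc d/n}.
\]
By \eqref{eq:eta}, passing to the tanh features costs at most $2C_F\eta\sqrt{\bc d}$, and $\eta\le n^{-1/2}$. We add the three errors and use $2(2+\sqrt2)\le7$. \qed

\subsection{Oracle Inequality: Sampling Error Independent of the Width}

Let $\mathscr G$ be the set of all functions $g_{jl}$ in \eqref{eq:g}, for all $\T\in\Hn$. It contains $0$. By continuity in the parameters, all suprema below can be taken over countable subsets. Condition \eqref{eq:nh} gives $\eta\le(N\vartheta)^{-1/2}\le1$. Hence, for $g\in\mathscr G$ and almost every context,
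\begin{equation}\label{eq:env}
|g(x,y)|\le B(y):=\frac{3\|y\|_2+1}R,\qquad\int B^2\,d\rho_X\le1 .
\end{equation}
The symbols $\varepsilon_i,\varepsilon_{ik}$ denote independent uniform signs. We use three published results.
\begin{enumerate}
\item[(F1)] Let $\mathcal U$ be a set of nonnegative functions in a vector space of dimension at most $d$. For every probability measure $P$ and $0<t<1$, the class $\{e^{-u}:u\in\mathcal U\}$ has an $L^2(P)$ cover of radius $t$ and size at most $(C/t)^{Cd}$ \cite[Lemmas 2.6.15, 2.6.18 and Theorem 2.6.7]{vw}.
\item[(F2)] Let $\mathcal W$ be a bounded set of symmetric matrices with zero diagonal that contains $0$. Let $\mathrm N(t)$ be its covering number in the Frobenius norm. Then \cite[Corollary 5.1.8]{pg}
\[
\E\sup_{w\in\mathcal W}\Big|\sum_{i,k}\varepsilon_i\varepsilon_kw_{ik}\Big|\le C\int_0^{\operatorname{diam}\mathcal W}\log(1+\mathrm N(t))\,dt .
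\]
\item[(F3)] Let $f_i$ be real functions and $\mathbf f_i$ vector valued functions on a countable set, with $|f_i(t)-f_i(t')|\le\|\mathbf f_i(t)-\mathbf f_i(t')\|_2$. Then $\E\sup_t\sum_i\varepsilon_if_i(t)\le\sqrt2\,\E\sup_t\sum_{i,k}\varepsilon_{ik}\mathbf f_i^{(k)}(t)$ \cite{maurer}.
\end{enumerate}

\subsubsection{Complexity of One Neuron}

\begin{lemma}\label{lem:rad}
For $J\le N\vartheta$, points $(x_i,y_i)$ and real numbers $c_i$,
\[
\E\sup_{g\in\mathscr G}\Big|\sum_{i=1}^J\varepsilon_ic_ig(x_i,y_i)\Big|\le C\sqrt d\,\Big(\sum_{i=1}^Jc_i^2B(y_i)^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $S=\sum_ic_i^2\|y_i\|_2^2$ and split $Rg$ as in \eqref{eq:eta}. The bias contributes at most $(\sum_ic_i^2)^{1/2}$. The error term contributes at most $\eta\sqrt{JS}\le\sqrt S$. By the reproducing property, the main term contributes at most $2\,\E\sup_{\bl}(S+Z_{\bl})^{1/2}$, where
\[
Z_{\bl}=\sum_{i,k}\varepsilon_i\varepsilon_kw_{ik}\,\kappa_{\bl}\big((x_i,y_i),(x_k,y_k)\big),\qquad w_{ik}=c_ic_k\langle y_i,y_k\rangle\mathbf 1_{i\ne k}.
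\]
We have $\|w\|_F\le S$, and we may assume $w\ne0$. As a function of $(i,k)$, $-\log\kappa_{\bl}$ is a linear combination of $d$ fixed functions, with coefficients $\lambda_l^2$. Apply (F1) with $P(i,k)\propto w_{ik}^2$. The coefficient matrices of the $Z_{\bl}$ then have a Frobenius cover of radius $tS$ and size $(C/t)^{Cd}$. After adding the zero matrix, (F2) gives $\E\sup_{\bl}|Z_{\bl}|\le CdS$. Jensen's inequality finishes the proof.
\end{proof}

\subsubsection{Uniform Deviation of the Risk}

We treat both losses together. Let $I_1,I_2\subset\{1,\dots,\vartheta\}$ have $s$ elements each, where $s$ is arbitrary in this subsection. Let $\Sigma:\R^s\to\R$ satisfy $\Sigma(0)=0$ and, for some continuous functions $\ell_k\ge0$,
\begin{equation}\label{eq:lip}
|\Sigma(z)-\Sigma(z')|\le\sum_{k=1}^s\ell_k(\beta)|z_k-z_k'|\qquad\text{whenever }|z_k|,|z_k'|\le\beta_k\text{ for all }k .
\end{equation}
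For one task $(X_k,Y_k)_{k\le\vartheta}$ and $\iota\in\{1,2\}$, let $(\ell_{\iota k})_{k\in I_\iota}$ be these coefficients at $\beta=(B(X_k))_{k\in I_\iota}$. Define
\begin{gather*}
V_\iota(g)=\Sigma\big((g(X_1,X_k))_{k\in I_\iota}\big),\qquad H_\iota=\Big(s\sum_{k\in I_\iota}\ell_{\iota k}^2B(X_k)^2\Big)^{1/2},\\
\Lambda(\T)=\sum_{l=1}^d\prod_{\iota=1}^2\Big(R\sum_j\alpha_jV_\iota(g_{jl})-Y_1^{(l)}\Big).
\end{gather*}
Let $\mathcal L(\T)=\E\Lambda(\T)$. Let $\hat{\mathcal L}(\T)$ be the average of $\Lambda(\T)$ over the $N$ tasks and over the $\vartheta$ cyclic shifts of the observations within a task.

\begin{lemma}\label{lem:oracle}
Suppose that $\Gamma\ge1$ bounds the $L^2$ norms of $H_1$, $H_2$ and $H_1H_2$. Then every minimizer $\hat\T$ of $\hat{\mathcal L}$ satisfies
\[
\E\mathcal L(\hat\T)\le\inf_{\T\in\Hn}\mathcal L(\T)+C\K\,d^{3/2}\,\Gamma/\sqrt N .
\]
\end{lemma}

\begin{proof}
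It suffices to bound $\E\sup_{\T}|\hat{\mathcal L}-\mathcal L|$ by the last term. All shifts have the same law, so by the triangle inequality we may keep only one. Write $P_N$ for the average over the tasks and $P$ for its expectation. We first show that
\begin{equation}\label{eq:pair}
\E\sup_{g_1,g_2\in\mathscr G}\big|(P_N-P)V_1(g_1)V_2(g_2)\big|\le C\sqrt d\,\Gamma/\sqrt N .
\end{equation}
By \eqref{eq:env} and \eqref{eq:lip}, $|V_\iota(g)|\le H_\iota$. By \eqref{eq:lip} and Cauchy--Schwarz, the product $V_1(g_1)V_2(g_2)$ is then $\sqrt{2s}$-Lipschitz with respect to the Euclidean distance between the vectors
\[
\Big(\big(H_2\ell_{1k}\,g_1(X_1,X_k)\big)_{k\in I_1},\ \big(H_1\ell_{2k}\,g_2(X_1,X_k)\big)_{k\in I_2}\Big).
\]
Symmetrize over the tasks. The class contains $0$, so the absolute value can be dropped at the cost of a factor $2$. Conditionally on the data, apply (F3), and then apply Lemma \ref{lem:rad} to each of the two blocks. Each block has $Ns\le N\vartheta$ terms in total, and one task contributes $H_1^2H_2^2/s$ to its sum of squares. The left side of \eqref{eq:pair} is therefore at most
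\[
\frac{C\sqrt s}N\,\sqrt d\ \E\Big(\frac Ns\,P_N(H_1^2H_2^2)\Big)^{1/2}\le\frac{C\sqrt d\,\Gamma}{\sqrt N}.
\]
The same argument with one block gives $\E\sup_g|(P_N-P)V_\iota(g)Y_1^{(l)}|\le CM\sqrt d\,\Gamma/\sqrt N$. Also $\E|(P_N-P)\|Y_1\|_2^2|\le M^2/\sqrt N$. Now expand the product in $\Lambda$, use $\|\alpha\|_1\le2C_F$, and sum over $l$.
\end{proof}

\subsection{Theorem \ref{thm:erm}: Generalization Bound for ERM}

Take $I_1=I_2=\{1,\dots,\vartheta\}$, $\Sigma(z)=\sigma(\vartheta^{-1}\sum_kz_k)$ and $\ell_k=1/\vartheta$. Then $\hat{\mathcal L}=\mathcal E_{\mathbb S}$ and $H_1^2=H_2^2=\vartheta^{-1}\sum_kB(X_k)^2$. The fourth moment condition implies Assumption \ref{as:mom} and $\int B^4d\rho_X\le1$. So Lemma \ref{lem:oracle} applies with $\Gamma=1$.

Given $\rho_X$, the tokens $X_2,\dots,X_\vartheta$ are independent of $(X_1,Y_1)$. Hence $\E[Y_1\mid\rho_X,X_1,\dots,X_\vartheta]=\Pg(\rho_X,X_1)$, and for each fixed $\T$,
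\begin{equation}\label{eq:pyth}
\mathcal L(\T)-\mathcal E(\Pg)=\E\|\T(\hat\rho,X_1)-\Pg(\rho_X,X_1)\|_2^2 .
\end{equation}
Fix $g\in\mathscr G$ and let $u=\int g(X_1,y)\,d\rho_X(y)\in[-1,1]$. Given $(\rho_X,X_1)$, the variables $g(X_1,X_k)-u$ with $k\ge2$ are independent and centered, with variance at most $1$. Also $\E(g(X_1,X_1)-u)^2\le4$. Thus $\E(\int g(X_1,\cdot)\,d\hat\rho-u)^2\le(\vartheta+3)/\vartheta^2\le4/\vartheta$. By \eqref{eq:g} and Minkowski's inequality,
\begin{equation}\label{eq:stab}
\E\|\T(\hat\rho,X_1)-\T(\rho_X,X_1)\|_2^2\le16\,dC_F^2R^2/\vartheta=:\delta_1\qquad(\T\in\Hn).
\end{equation}
This step uses only Assumption \ref{as:mom}. From \eqref{eq:pyth} and \eqref{eq:stab}, every $\T\in\Hn$ satisfies
\begin{equation}\label{eq:two}
\begin{aligned}
\|\T-\Pg\|_{L^2(\nug)}^2&\le2\big(\mathcal L(\T)-\mathcal E(\Pg)\big)+2\delta_1,\\
\mathcal L(\T)-\mathcal E(\Pg)&\le2\|\T-\Pg\|_{L^2(\nug)}^2+2\delta_1 .
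\end{aligned}
\end{equation}
Apply the first inequality to $\T_{\mathbb S}$, then Lemma \ref{lem:oracle}, and then the second inequality to the $\T_*$ of Theorem \ref{thm:app}. Since $n\ge\sqrt N$, the theorem follows. \qed

\subsection{Theorem \ref{thm:db}: Generalization Bound for the Debiased Loss}

Take $I_1=\{2,\dots,s+1\}$, $I_2=\{s+2,\dots,2s+1\}$ and $\Sigma=\hat\sigma$, so that $\hat{\mathcal L}=\mathcal E_{\mathbb S}^{\rm db}$. Given the task, $H_1$ and $H_2$ are independent. By Lemma \ref{lem:relu}(b), \eqref{eq:env} and \eqref{eq:D}, Lemma \ref{lem:oracle} applies with
\[
\Gamma=16e^{16D^2/(s-1)}\le16(e+x)^{1/4},\qquad x=N/\vartheta^2 .
\]
Given the task and $(X_1,Y_1)$, the two vectors $\T[(X_k)_{k\in I_\iota};X_1]$ are independent and have a common mean $\T^\sharp(\rho_X,X_1)$. Therefore
\[
\mathcal L(\T)=\mathcal E(\T^\sharp)=\mathcal E(\Pg)+\|\T^\sharp-\Pg\|_{L^2(\nug)}^2 .
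\]
Lemma \ref{lem:relu}(a) gives $\|\T^\sharp-\T\|_2^2\le4dC_F^2R^2/D^2$ almost everywhere. Hence \eqref{eq:two} holds with this number in place of $\delta_1$. As before,
\[
\E\|\T_{\mathbb S}^{\rm db}-\Pg\|_{L^2(\nug)}^2\le C\K\,d^{3/2}\Big(\frac1{D^2}+\frac{(e+x)^{1/4}}{\sqrt N}\Big).
\]
For $\vartheta\ge5$ we have $s-1\ge\vartheta/6$, so $D^{-2}\le C\rate$. If $x\le1$, the second term is at most $2/\sqrt N$. If $x>1$, it equals $(e+x)^{1/4}/(\vartheta\sqrt x)$, which is at most $C/(\vartheta\log(e+x))$. \qed

\subsection{Theorem \ref{thm:low}: Minimax Lower Bounds}

\subsubsection{Reduction to Finite Mixtures}

Let $\tau_1,\dots,\tau_J$ be probability measures on the unit ball. Let $p$ be a random probability vector in $\R^J$ with law $\Pi$, and put $\rho_p=\sum_rp_r\tau_r$. Given $p$, let $O=(o_1,\dots,o_\vartheta)$ consist of independent indices with law $p$.

\begin{lemma}\label{lem:assouad}
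Suppose that the following hold.
\begin{enumerate}
\item[(a)] The Gram matrix of $K_{\bl}(\tau_1),\dots,K_{\bl}(\tau_J)$ has all eigenvalues at least $\gamma_0^2$, where $\gamma_0>0$.
\item[(b)] Some nonnegative $\mathsf a\in\mathcal H_{k_{\bl}}$ with $\|\mathsf a\|\le1$ satisfies $\int\mathsf a^2d\rho_p\ge\gamma_1>0$ almost surely.
\item[(c)] The functions $\varphi_1,\dots,\varphi_Q$ are orthogonal in $L^2(\Pi)$, with common norm $\delta>0$. For each $\omega\in\{\pm1\}^Q$, the sum $\varphi_\omega=\sum_k\omega_k\varphi_k$ satisfies $|\varphi_\omega|\le1/2$ and $\varphi_\omega(p)=\int\sigma(\langle w,p\rangle)\,d\mu_\omega(w)$ almost surely, where $\int\|w\|_2\,d|\mu_\omega|\le C_\varphi$.
\item[(d)] $N\,\E\big[(\E[\varphi_k(p)\mid O])^2\big]\le1/16$ for every $k$.
\end{enumerate}
Then $\mathfrak P_{\bl}$ has a finite subset with contexts $\rho_p$ whose minimax risk is at least $M_0^2\gamma_1Q\delta^2/2$, where $M_0=\min\{M,\gamma_0C_F/C_\varphi\}$.
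\end{lemma}

\begin{proof}
We use Assouad's method \cite{tsybakov}. Under hypothesis $\omega$, draw $p\sim\Pi$ and a sign $\varsigma$ with $\E[\varsigma\mid p]=\varphi_\omega(p)$. The task is the law of $(X,M_0\varsigma\,\mathsf a(X)e_1)$ with $X\sim\rho_p$. Its labels have norm at most $M$. By (a), $\rho_p$ determines $p$, so the regression function is
\[
\Phi_\omega(\rho_p,x)=M_0\,\mathsf a(x)\varphi_\omega(p)e_1 .
\]
By (a) again, there is a linear map $w\mapsto v_w$ with $\langle v_w,K_{\bl}(\tau_r)\rangle=w_r$ and $\|v_w\|\le\|w\|_2/\gamma_0$. Since $\mathsf a\ge0$,
\[
\sigma\big(\langle v_w\otimes\mathsf a,\mathrm I_{\bl}(\rho_p,x)\rangle\big)=\mathsf a(x)\,\sigma(\langle w,p\rangle).
\]
Normalize these functionals and use them as first rows of $W$, with the other rows zero. This represents $\Phi_\omega$ with variation norm at most $M_0C_\varphi/\gamma_0\le C_F$. So every hypothesis lies in $\mathfrak P_{\bl}$.

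The observations from one task can be generated from $(O,\varsigma)$ without knowing $\omega$, and the law of $O$ does not depend on $\omega$. The Kullback--Leibler divergence between signs with means $m,m'\in[-\frac12,\frac12]$ is at most their $\chi^2$ divergence, which is at most $\frac43(m-m')^2$. If $\omega,\omega'$ differ only in entry $k$, the divergence between the full samples is thus at most $\frac{16}3N\,\E[(\E[\varphi_k\mid O])^2]\le\frac13$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Given an estimator $\hat\Phi$ with finite risk, put
\[
\hat\varphi(p)=\frac{\int\hat\Phi^{(1)}(\rho_p,x)\,\mathsf a(x)\,d\rho_p(x)}{M_0\int\mathsf a^2\,d\rho_p},\qquad\hat\omega_k=\delta^{-2}\langle\hat\varphi,\varphi_k\rangle_{L^2(\Pi)} .
\]
The Cauchy--Schwarz and Bessel inequalities give $\|\hat\Phi-\Phi_\omega\|_{L^2(\nug)}^2\ge M_0^2\gamma_1\delta^2\sum_k(\hat\omega_k-\omega_k)^2$. Pair the hypotheses that differ only in entry $k$, and use $(t-1)^2+(t+1)^2\ge2$. The average over $\omega$ of $\E_\omega(\hat\omega_k-\omega_k)^2$ is then at least $1/2$.
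\end{proof}

\subsubsection{Waves on Many Circles}

In this subsection $D$ is any positive integer. Put $\chi(D)=e^{-D^2/\vartheta}$ if $D\le\vartheta$, and $\chi(D)=0$ otherwise.

\begin{lemma}\label{lem:circle}
Let $1\le Q\le D^2$ and $N\chi(D)\le QD^2$. Then conditions (c) and (d) can be satisfied with $J=Q+3$, $C_\varphi=10\pi$, $Q\delta^2\ge c/D^2$ and $p_1+p_2+p_3=1/2$.
\end{lemma}

\begin{proof}
\emph{The prior.} For $|j|<D$ let $\pi_j=1-|j|/D$, so that $\sum_j\pi_j=D$. The Fej\'er kernel $\Delta(\theta)=\sum_j\pi_je^{\ii j\theta}$ is nonnegative and has integral $2\pi$. Draw $\mathsf k$ uniformly from $\{1,\dots,Q\}$ and, independently, $\theta\in[-\pi,\pi)$ with density $\Delta/2\pi$. With $\theta_r=2\pi r/3$, set
\[
p_r=\tfrac16\big(1+\cos(\theta-\theta_r)\big)\quad(r=1,2,3),\qquad p_{3+\mathsf k}=\tfrac12,
\]
and let the other entries be zero. The vector $p$ determines $(\mathsf k,\theta)$.

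\emph{The waves.} Let $m\ge5$ with $m\equiv1\pmod4$, and let $|\beta|<\pi/2$. The function $\cos t+\sin\beta$ is positive on $[-\pi,\pi]$ exactly when $|t|<\pi/2+\beta$. Integration by parts over this interval gives
\begin{equation}\label{eq:mult}
\begin{gathered}
\int_{-\pi}^\pi\cos(mt)\,\sigma\big(\cos(\theta-t)+\sin\beta\big)\,dt=c_m(\beta)\cos(m\theta),\\
c_m(\beta)=\frac1m\Big(\frac{\sin((m-1)\beta)}{m-1}+\frac{\sin((m+1)\beta)}{m+1}\Big).
\end{gathered}
\end{equation}
The multiplier $c_m$ is odd in $\beta$, so a small change of bias reverses the sign of the wave. Take $\beta=1/(8D)$ and $m_j=8D+1+4j\in[4D+5,12D-3]$. Then $(m_j+1)\beta\le\pi/2$, so $4\beta/(\pi m_j)\le c_{m_j}(\beta)\le2\beta/m_j$. Define
\[
f(\theta)=\sum_{|j|<D}\pi_jc_{m_j}(\beta)\cos(m_j\theta),\qquad\varphi_k=\mathbf 1_{\{\mathsf k=k\}}f(\theta).
\]
The $\varphi_k$ are orthogonal, and
\[
\frac1{24\pi D}\le f(0)=\|f\|_\infty\le\frac1{16D}.
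\]
For $|\theta|\le1/(12D)$ we have $f(\theta)\ge f(0)/2$ and $\Delta(\theta)\ge D/2$. Hence $Q\delta^2=\E f(\theta)^2\ge c/D^2$.

\emph{Condition (c).} Define $w(t)\in\R^J$ by $w_r(t)=4\cos(t-\theta_r)$ for $r\le3$ and $w_{3+k}(t)=2\omega_k\sin\beta$. Then
\[
\langle w(t),p\rangle=\cos(\theta-t)+\sin(\omega_{\mathsf k}\beta),\qquad\|w(t)\|_2^2\le24+4Q\beta^2\le25 .
\]
Let $\psi(t)=\sum_j\pi_j\cos(m_jt)=\cos((8D+1)t)\,\Delta(4t)$, so that $\int_{-\pi}^\pi|\psi|\le2\pi$. By \eqref{eq:mult},
\[
\int_{-\pi}^\pi\psi(t)\,\sigma(\langle w(t),p\rangle)\,dt=\omega_{\mathsf k}f(\theta)=\varphi_\omega(p).
\]
This proves (c) with $C_\varphi=10\pi$.

\emph{Condition (d).} Fix $k$, and let $P_\theta(o)$ be the probability that $O=o$ given $\mathsf k=k$ and $\theta$. It is a trigonometric polynomial in $\theta$. The identity $|1+\cos(t+\ii y)|=\cos t+\cosh y$ gives
\begin{equation}\label{eq:cosh}
\sum_o|P_{\theta+\ii y}(o)|=\Big(\frac{1+\cosh y}2\Big)^\vartheta=\cosh^{2\vartheta}(y/2).
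\end{equation}
Let $Z(\theta)=\frac{\Delta(\theta)}{2\pi}\sum_j\pi_jc_{m_j}(\beta)e^{\ii m_j\theta}$. For real $\theta$ its real part is $f\Delta/2\pi$, and $\int_{-\pi}^\pi|Z|\le f(0)$. All its frequencies are at least $D$, so $Z(\theta)=e^{\ii D\theta}Z_0(e^{\ii\theta})$ for a polynomial $Z_0$. The circular means of $|Z_0|$ increase with the radius. Hence $\int_{-\pi}^\pi|Z(\theta+\ii y)|\,d\theta\le e^{-Dy}f(0)$ for $y\ge0$.

The integral of $Z(\theta)P_\theta(o)$ over a period is unchanged by the shift $\theta\mapsto\theta+\ii y$. Together with \eqref{eq:cosh}, this yields
\[
\E\big|\E[\varphi_k\mid O]\big|=\frac1Q\sum_o\Big|\operatorname{Re}\int_{-\pi}^\pi Z(\theta)P_\theta(o)\,d\theta\Big|\le\frac{f(0)}Q\inf_{y\ge0}e^{-Dy}\cosh^{2\vartheta}(y/2).
\]
Since $\cosh^{2\vartheta}(y/2)\le\min\{e^{\vartheta y^2/4},e^{\vartheta y}\}$, the infimum is at most $\chi(D)$. Finally $|\varphi_k|\le f(0)$, so
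\[
N\,\E\big[(\E[\varphi_k\mid O])^2\big]\le\frac{Nf(0)^2\chi(D)}Q\le\frac1{256}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Part (i)}

Each of the three integers
\[
\lceil N^{1/4}\rceil,\qquad\Big\lceil\sqrt{\vartheta\log(e+N/\vartheta^2)}\Big\rceil,\qquad\vartheta+1
\]
satisfies $N\chi(D)\le D^4$. For the second one, this holds because $N\chi(D)\le\vartheta^2\le D^4$. Let $D$ be the smallest of them, and apply Lemma \ref{lem:circle} with $Q=D^2$. Then $D^{-2}\ge\rate/12$ and $J\le7\sqrt N$, so $\lambda_1\ge4J$.

Let $\tau_r$ be the point mass at $y_r=(\frac12+\frac r{2J})e_1$. The Gram matrix has entries $k_{\bl}(y_r,y_{r'})\langle y_r,y_{r'}\rangle$. Its diagonal entries are at least $1/4$, and its off-diagonal row sums are at most $2\sum_{m\ge1}e^{-4m^2}<1/20$. So (a) holds with $\gamma_0^2=1/5$. The function $\mathsf a=\frac13\sum_{r\le3}k_{\bl}(\cdot,y_r)$ is at least $1/3$ at $y_1,y_2,y_3$, so (b) holds with $\gamma_1=1/18$. Lemma \ref{lem:assouad} completes the proof. \qed

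\subsubsection{Proof of Part (ii)}

For any fixed $J$, choose $\tau_1,\dots,\tau_J$ with linearly independent densities on the unit ball, each at most twice the uniform density. Their mixtures obey the same bound. If a linear combination $q$ of these densities has zero embedding, then the convolution of a Gaussian with $y\,q(y)$ vanishes. Taking Fourier transforms gives $q=0$. Hence (a) holds with some $\gamma_0=\gamma_0(d,\bl,J)>0$. Condition (b) holds with $\mathsf a=k_{\bl}(\cdot,0)$ and $\gamma_1=e^{-2\|\bl\|_\infty^2}$. The hypotheses of Lemma \ref{lem:assouad} now lie in $\mathfrak P_{\bl}^\circ$.

Take $Q=1$ and $D=\min\{\vartheta+1,\lceil\sqrt{\vartheta\log(e+N)}\rceil\}$. Then $N\chi(D)\le1$ and $J=4$. Lemmas \ref{lem:assouad} and \ref{lem:circle} give the last two terms of the bound.

For the first term, fix an integer $m\ge1/\epsilon$ and let $J=m+1$. Let $u$ be uniform on $[0,1]^m$, and put $p_r=u_r/m$ for $r\le m$ and $p_J=1-\sum_{r\le m}p_r$. With $L=\lfloor N^{1/(2m+4)}\rfloor$, take the $Q=L^m$ functions
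\[
\varphi_{\mathbf k}=\frac{\cos(2\pi\langle\mathbf k,u\rangle)}{4\sqrt N},\qquad\mathbf k\in\{1,\dots,L\}^m .
\]
They are orthogonal with $\delta^2=1/(32N)$, so (d) follows from Jensen's inequality. Also $|\varphi_\omega|\le1/4$. Put $\Omega=2\pi mL$ and $v=\sum_{r\le m}k_rp_r/L\in[0,1]$. Taylor's formula gives
\[
\cos(2\pi\langle\mathbf k,u\rangle)=\cos(\Omega v)=\sigma(1)-\Omega^2\int_0^1\cos(\Omega t)\,\sigma(v-t)\,dt .
\]
Since $\sum_rp_r=1$, both $1$ and $v-t$ are linear forms in $p$ with coefficients in $[-1,1]$. Thus (c) holds with
\[
C_\varphi=\frac{L^m(1+\Omega^2)\sqrt J}{4\sqrt N},
\]
which is bounded in terms of $m$ because $L^{m+2}\le\sqrt N$. Lemma \ref{lem:assouad} gives a lower bound of order $L^m/N\ge2^{-m}N^{-1/2-1/(m+2)}$. The larger of our two lower bounds is at least half their sum. \qed

\section{Properties of the Activation Functions}\label{app:act}

\subsection{A Tanh Network of Constant Width for the Gaussian}

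\begin{lemma}\label{lem:tanh}
For all $h>0$ and $t\in\R$, we have $0<G_h(t)<1$ and $|G_h(t)-e^{-t^2}|\le2h^2$.
\end{lemma}

\begin{proof}
With $u=\tanh(ht)$, the addition formula gives $q:=q_h(t)=u^2/(h^2(1-u^2/4))\ge0$. Also $G_h(t)=e^{-q}/(1+h^2e^{-q})$, which lies in $(0,1)$ and is within $h^2$ of $e^{-q}$. This settles $t=0$. For $t\ne0$ we have $1/q=h^2(\coth^2(ht)-1/4)$. Since $x^{-2}\le\coth^2x\le1+x^{-2}$, it follows that $|1/q-1/t^2|\le h^2$. The function $w\mapsto e^{-1/w}$ is $1$-Lipschitz on $(0,\infty)$, so $|e^{-q}-e^{-t^2}|\le h^2$.
\end{proof}

\subsection{Bias and Stability of the Debiased ReLU}

\begin{lemma}\label{lem:relu}
Let $s\ge2$ and $0<D\le(s-1)/4$, and define $\hat\sigma$ by \eqref{eq:sighat}.
\begin{enumerate}
\item[(a)] If $Z_1,\dots,Z_s$ are independent with common mean $u\in[-1,1]$, then $|\E\hat\sigma(Z)-\sigma(u)|\le1/D$.
\item[(b)] We have $\hat\sigma(0)=0$, and \eqref{eq:lip} holds with
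\[
\ell_k(\beta)=\frac2{s!}\int_0^\infty\prod_{j\ne k}(w^2+D^2\beta_j^2)^{1/2}e^{-w}\,dw .
\]
If $\beta_1,\dots,\beta_s$ are independent with $\E\beta_j^2\le1$, then $\E\big[s\sum_k\ell_k(\beta)^2\beta_k^2\big]\le16e^{16D^2/(s-1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\int_0^\infty w^{s-k}e^{-w}dw=(s-k)!$, we have
\[
\Xi(t,z):=\sum_{k=0}^s\frac{(\ii t)^k}{k!}U_k(z)=\frac1{s!}\int_0^\infty\prod_{j=1}^s(w+\ii tz_j)\,e^{-w}\,dw .
\]
Termwise integration shows that
\begin{equation}\label{eq:int}
\hat\sigma(z)=\frac{U_1(z)}2+\frac1\pi\int_0^D\frac{1-\operatorname{Re}\Xi(t,z)}{t^2}\,dt .
\end{equation}

(a) We compare \eqref{eq:int} with $\sigma(u)=\frac u2+\frac1\pi\int_0^\infty(1-\cos tu)\,t^{-2}\,dt$. Since $\E U_k(Z)=u^k$, Taylor's theorem gives $|\E\Xi(t,Z)-e^{\ii tu}|\le t^{s+1}/(s+1)!$. Using $D^s\le(s/e)^s\le s!$, we bound the bias by
\[
\frac2{\pi D}+\frac{D^s}{\pi s\,(s+1)!}\le\frac2{\pi D}+\frac1{\pi s(s+1)}\le\frac1D .
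\]

(b) Fix $k$ and put $P(\zeta)=\prod_{j\ne k}(1+\ii\zeta z_j)$. Differentiating \eqref{eq:int} and substituting $\zeta=t/w$ gives
\begin{equation}\label{eq:grad}
\partial_k\hat\sigma(z)=\frac1{s!}\int_0^\infty w^{s-1}e^{-w}\Big(\frac12+\frac1\pi\int_0^{D/w}\frac{\operatorname{Im}P(\zeta)}\zeta\,d\zeta\Big)dw .
\end{equation}
Let $\varrho=D/w$ and $\Theta=\prod_{j\ne k}(1+\varrho^2z_j^2)^{1/2}\ge1$. For complex $\zeta$ with $|\zeta|=\varrho$, the inequality $1+x\le e^x$ gives
\[
|P(\zeta)|^2=\prod_{j\ne k}\big(1+\varrho^2z_j^2-2z_j\operatorname{Im}\zeta\big)\le\Theta^2\exp\Big(-2\operatorname{Im}\zeta\sum_{j\ne k}\frac{z_j}{1+\varrho^2z_j^2}\Big).
\]
So $|P|\le\Theta$ on the upper or the lower semicircle, according to the sign of the last sum. For real $\zeta$ we have $P(-\zeta)=\overline{P(\zeta)}$. The function $(P(\zeta)-1)/\zeta$ is a polynomial, so its integral over $[-\varrho,\varrho]$ can be moved to that semicircle. This gives
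\[
\Big|2\int_0^\varrho\frac{\operatorname{Im}P(\zeta)}\zeta\,d\zeta\Big|=\Big|\int_{-\varrho}^\varrho\frac{P(\zeta)-1}\zeta\,d\zeta\Big|\le\pi(\Theta+1)\le2\pi\Theta .
\]
The bracket in \eqref{eq:grad} is thus at most $2\Theta$ in absolute value. Hence $|\partial_k\hat\sigma|\le\ell_k(\beta)$ on the box $\{|z_j|\le\beta_j\text{ for all }j\}$, which proves \eqref{eq:lip}.

For the moment bound put $m=s-1$. Minkowski's integral inequality and independence give
\[
\|\ell_k(\beta)\|_{L^2}\le\frac2{s!}\int_0^\infty(w^2+D^2)^{m/2}e^{-w}\,dw .
\]
For $w\le m/4$ we have $(w^2+D^2)^{m/2}\le(m/\sqrt8)^m\le(m/e)^m\le m!$. For $w\ge m/4$ we have $(w^2+D^2)^{m/2}\le w^me^{8D^2/m}$. Therefore $\|\ell_k(\beta)\|_{L^2}\le4e^{8D^2/m}/s$. Finally, $\ell_k(\beta)$ is independent of $\beta_k$, and summing over $k$ proves the claim.
\end{proof}

\end{document}
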